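# Low-Rank Multi-Class Classification on Graphs: Two Minors Decide the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable multi-class learners on graphs represent each vertex by a short vector and predict with a joint linear model. We ask how short these vectors can be if the model must express every labeling whose classes are connected. The least sufficient rank turns out to be the same for every number of classes $K\ge 2$, and two minors determine it up to a polynomial. If $\tau$ is the largest $t$ such that the graph contains $K_{2,t}$ or a crossed ladder of length $t$ as a minor, then the rank lies between $\tau+1$ and $O(\tau^6)$. Some graphs need $\Omega(\tau^2)$. The embedding is computed in polynomial time, and rank $O(c\tau^6)$ covers classes with up to $c$ components. In contrast, making the binary tasks of an output code separable can require rank $K/2$ where the joint model needs rank three. The main tool is a spanning tree that has $O(\tau^6)$ edges in every minimal edge cut. It also gives a selective sampler whose mistake bound does not depend on the cut size.

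## I. INTRODUCTION

Many networks have vertices that fall into a large number of classes, such as research areas in a citation graph or districts in a road map. To classify them online, Yang et al. [12] represent each vertex by its entries in the first $d$ Laplacian eigenvectors. They train one joint linear model for all $K$ classes, and argue for it against one-vs.-all and other output codes. The rank $d$ controls the running time, and is set to $100$ by experiment.

This design leaves three questions. First, the rank does not grow with the graph, so one should know on which graphs a bounded rank can express even the simplest clustered labelings, those with connected classes. Second, the rank does not grow with $K$, and it is unclear whether it should. Third, it is unclear whether the joint model saves any rank over binary tasks.

Earlier work does not settle these questions. Mistake bounds on graphs are usually stated in terms of the cut size [4], [9], which can be linear in the number of vertices for two connected classes. The VC dimension bounds the rank from below, but an $N\times N$ sign matrix of VC dimension two can have sign rank about $\sqrt N$ [2]. Vertex orders in which connected regions form few intervals are studied in routing, where the outerplanar case [7] and the obstruction $K_{2,t}$ [3] are known. Ding [6] describes all graphs without a $K_{2,t}$ minor. As we will see, excluding that minor alone does not bound the rank.

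We answer all three questions. The rank of the joint model is independent of $K$, and is polynomially equivalent to the size of the largest $K_{2,t}$ or crossed-ladder minor. For output codes, the rank can grow linearly with $K$ even on trees. The upper bound is attained by Laplacian eigenvectors of a suitably chosen path through the vertices. We do not determine the best exponent in this bound, which lies between 2 and 6.

Section II defines the rank and states the main theorem. Section III constructs the spanning tree behind it. Section IV applies the tree to selective sampling, Section V gives comparisons, and Section VI concludes.

## II. GRAPH CLASSIFICATION

We fix the notation, prove the lower bound, and reduce the upper bound to a statement about spanning trees.

### A. Notation

The graph $G=(V,E)$ is simple and connected, with $n\ge3$ vertices. A vertex set is *connected* if it induces a connected subgraph. A *bond* is a partition $(A,B)$ of $V$ into two nonempty connected sets, and $\delta(A)$ is the set of edges between them.

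A labeling $y:V\to[K]$ has classes $V_i=y^{-1}(i)$, some of which may be empty. It is a *$c$-component labeling* if every class induces at most $c$ components. For $c=1$ we call it *connected*.

A graph is a *minor* of $G$ if its vertices can be represented by disjoint connected *branch sets* in $G$, with adjacent vertices represented by adjacent sets. In $K_{2,t}$, two *hubs* are adjacent to each of $t$ *middle vertices*. The *crossed ladder* $X_t$ has columns $\{a_0,b_0\},\dots,\{a_t,b_t\}$, with all four edges between consecutive columns. Similar graphs are obstructions to having few minimal separators [8]. Let

$$\tau(G)=\max\{t:\ K_{2,t}\text{ or }X_t\text{ is a minor of }G\}\ \ge 1 .$$

We use two standard facts.

**(F1)** Disjoint nonempty connected sets can be enlarged to a partition of $V$ into equally many connected sets. To see this, add adjacent vertices one at a time.

**(F2)** For a partition into $s$ connected parts, there are $s-1$ bonds that split no part and together separate every two parts. To see this, contract the parts and take the fundamental cuts of a spanning tree.

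### B. The Rank of a Graph

**Definition 1.** An embedding $(\mathbf m_v)_{v\in V}$ in $\mathbb R^d$ *realizes* $y$ if there are $\mathbf w_1,\dots,\mathbf w_K\in\mathbb R^d$ with

$$\mathbf w_{y(v)}^\top\mathbf m_v>\mathbf w_j^\top\mathbf m_v\qquad\text{for all }v\in V\text{ and }j\ne y(v).$$

Let $\rho_K(G)$ be the least $d$ for which a single embedding realizes all connected labelings $V\to[K]$.

**Lemma 1.** *An embedding that realizes all connected labelings with two classes realizes all connected labelings. Hence $\rho_K(G)=\rho_2(G)$ for all $K\ge2$.*

*Proof.* Fix a connected labeling. Let $\mathcal A$ consist of $V$ and of the sides of all bonds that split no class. For $A\in\mathcal A$, choose $\mathbf u_A$ so that $\mathbf u_A^\top\mathbf m_v$ is positive on $A$ and negative elsewhere. Put $\mathbf w_i=\sum_{A\supseteq V_i}\mathbf u_A$ for nonempty classes, and $\mathbf w_i=\mathbf 0$ for empty ones.

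Let $v\in V_i$. Then $\mathbf w_i^\top\mathbf m_v>0$. For another nonempty class $V_j$,

$$(\mathbf w_i-\mathbf w_j)^\top\mathbf m_v=\sum_{A\text{ contains exactly one of }V_i,V_j}|\mathbf u_A^\top\mathbf m_v| .$$

By (F2) the sum is nonempty, so it is positive. □

We write $\rho(G)$ for the common value. A vertex set is *shattered* if connected two-class labelings induce all label patterns on it. The vectors of a shattered set must be linearly independent, since the sign pattern of a linear dependence could not be realized.

**Lemma 2.** *If $G'$ is a connected minor of $G$, then $\rho(G')\le\rho(G)$. Moreover, $G$ has a shattered set of size $\tau(G)+1$.*

*Proof.* Enlarge the branch sets by (F1) and choose one representative in each. Every connected labeling of $G'$ lifts to one of $G$. Thus embeddings restrict from $G$ to $G'$, and shattered sets lift from $G'$ to $G$.

In $K_{2,t}$, label one hub and the middle vertices arbitrarily, and give the other hub the opposite label to the first. In $X_t$, label the $a_i$ arbitrarily and give each $b_i$ the opposite label to $a_i$. In either case both classes are connected, so $t+1$ vertices are shattered. □

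### C. Low-rank Representation

**Theorem 1.** *There is an absolute constant $C$ such that, for every $G$ and every $K\ge 2$,*

$$\tau(G)+1\ \le\ \rho_K(G)\ \le\ C\,\tau(G)^6 .$$

*Moreover, one can compute in polynomial time a path on the vertex set $V$ with the following property. For all $c$ and $K$, its first $\min\{n,\,Cc\,\tau(G)^6\}$ Laplacian eigenvectors, including the constant one, realize every $c$-component labeling of $G$ with $K$ classes.*

**Remark 2.** A family of connected graphs therefore has bounded rank exactly when it excludes some $K_{2,t}$ and some $X_t$ as minors. By Lemma 2, the rank is also $O(D^6)$, where $D$ is the VC dimension of the connected two-class labelings. No bound in terms of $D$ alone holds for general concept classes [2].

The lower bound is Lemma 2. For the upper bound, the *spine* of a spanning tree is the path $v_1,\dots,v_n$ that lists $V$ in depth-first order [9]. The next lemma uses the polynomial method of [1]. It also simulates a sequence of binary decisions by one joint model, as in [5].

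**Lemma 3.** *Let $T$ be a spanning tree with $|T\cap\delta(A)|\le\beta$ for every bond $(A,B)$. Every $c$-component labeling with $K$ classes changes at most $2\beta cK$ times along the spine of $T$. It is realized by the first $\min\{n,4\beta c+1\}$ Laplacian eigenvectors of the spine.*

*Proof.* Take any $k$ nonempty classes. They have $s\le ck$ components in total, which we enlarge to a partition by (F1). By (F2), at most $\beta(s-1)$ edges of $T$ join different parts. A depth-first walk uses each edge at most twice. So the spine splits into at most $1+2\beta(s-1)\le2\beta ck$ runs, each inside one part. Taking all nonempty classes gives the first claim.

Now delete from the spine all vertices outside the $k$ chosen classes. This creates no new runs, so one of these classes occupies at most $2\beta c$ runs. Place $v_j$ at $x_j=\cos(\pi(j-\frac12)/n)$, a strictly decreasing sequence. By putting roots between runs, we obtain a polynomial of degree at most $4\beta c$ that is positive on this class and negative on the other $k-1$.

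Start with all nonempty classes, remove the class just found, and repeat. Number the classes in order of removal. We get polynomials $g_i$ of degree at most $4\beta c$, positive on $V_i$ and negative on every $V_j$ with $j>i$.

Give class $i$ the score $\varepsilon^ig_i$, and give empty classes the score $0$. On $V_i$, the $i$-th score is positive and all earlier scores are negative. For small $\varepsilon>0$, all later scores are smaller than the $i$-th.

Finally, the Laplacian eigenvectors of the path are $\big(\cos(\pi k(j-\frac12)/n)\big)_j$ for $k=0,\dots,n-1$. The $k$-th is the Chebyshev polynomial of degree $k$ evaluated at the $x_j$. The stated eigenvectors therefore span all the scores. □

## III. SPINE CONSTRUCTION

We state the tree theorem, describe the algorithm, and analyze it on ladders.

### A. Problem Setting

**Theorem 3.** *A spanning tree $T$ of $G$ with the following property can be computed in polynomial time. If $t\ge3$ and $G$ has neither $K_{2,t}$ nor $X_t$ as a minor, then every bond $(A,B)$ satisfies*

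$$|T\cap\delta(A)|\le 1152^2\,t^6 .$$

Theorem 1 follows by taking $t=\max\{3,\tau(G)+1\}$ and applying Lemma 3.

**Remark 4.** The bond itself may be large. In the $2\times m$ grid, the two rows form a bond with $m$ edges, and the tree must avoid almost all of them. The difficulty is to do this for all bonds at once.

Any two edges of a bond lie on a common cycle. Hence all its edges lie in one block, where they form a bond of that block. We may therefore construct $T$ separately in each block, and assume that $G$ is 2-connected. For the rest of this section, $G$ has no $K_{2,t}$ or $X_t$ minor.

### B. Choosing the Tree

A *2-cut* is a pair of vertices whose deletion disconnects the graph. We identify an edge with its pair of ends. A 2-connected graph is *saturated* if every 2-cut is an edge.

**Lemma 4.** *Repeatedly adding an edge on a nonadjacent 2-cut produces a saturated graph with no $K_{2,t}$ or $X_t$ minor. Each added edge is a 2-cut of the final graph.*

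*Proof.* Suppose that adding $uv$ creates one of the minors. The minor must use $uv$, so $u,v$ lie in one branch set or in the branch sets of two adjacent vertices. Both $K_{2,t}$ and $X_t$ stay connected when one vertex, or two adjacent vertices, are deleted. So all other branch sets lie in one component $Y$ of $G-\{u,v\}$. Restrict the branch sets to $Y\cup\{u,v\}$, and replace $uv$ by a path through another component. This gives the minor in $G$, a contradiction.

An edge $uv$ that is a 2-cut can stop being one only if we later add an edge $xy$ between different components of $G-\{u,v\}$. In that situation, every component of $G-\{x,y\}$ is adjacent to both $x$ and $y$, and so contains $u$ or $v$. Since $uv$ is an edge, there is only one such component. Thus $\{x,y\}$ is not a 2-cut, and $xy$ is never added. □

Adding edges preserves bonds, and our tree will contain no 2-cut. We may thus assume that $G$ is saturated.

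An edge of a graph $H$ is *heavy in $H$* if it lies on at least two induced cycles of $H$ of length at most four. Otherwise it is *light*. The algorithm splits the graph along 2-cuts, as in Tutte's decomposition [11], and avoids heavy edges in each part.

---

**Algorithm 1** SKELETON$(G,e_0)$

**Input:** a saturated graph $G$ and a root edge $e_0$.
**Output:** a set of edges.

1. If $G$ has no 2-cut, call it a *piece*. Return a spanning tree $T_G$ of $G-e_0$ with the fewest edges that are heavy in $G$.
2. Otherwise choose a 2-cut $\{u,v\}$. Write $G=G_1\cup G_2$, where $G_1,G_2$ are induced subgraphs with at least three vertices each, sharing exactly $u,v$, and $e_0\in E(G_1)$.
3. Return $\big(\text{SKELETON}(G_1,e_0)\setminus\{uv\}\big)\cup\text{SKELETON}(G_2,uv)$.

---

Let $S$ be the output for an arbitrary root edge, and let $T$ be any spanning tree of $S$. The quantity $|V|-2$ is additive over each split, so there are $O(n)$ calls. Step 1 is a minimum spanning tree computation. The total time is polynomial.

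**Lemma 5.** *The recursion is well defined, and the following hold.*

*(a) $S$ is a connected spanning subgraph of $G-e_0$, and $S\cap E(H)\subseteq T_H$ for every piece $H$.*

*(b) No edge of $S$ is a 2-cut of $G$.*

*(c) A vertex set lies in a piece if and only if no 2-cut of $G$ separates two of its vertices.*

*Proof.* A detour through the other side can be replaced by the edge $uv$. Hence a subset of $V(G_i)$ separates two vertices in $G_i$ exactly when it separates them in $G$. In particular, each $G_i$ is saturated. We now use induction, writing $S_1,S_2$ for the two recursive outputs.

(a) The set $S_2$ connects $u$ to $v$ without using $uv$. So $S$ is connected and spanning, and $S\cap E(G_i)\subseteq S_i$. The claims follow.

(b) Let $xy\in S\cap E(G_i)$. Then $xy\ne uv$, and $G_i-\{x,y\}$ is connected by induction. The other side loses at most one vertex, so it stays connected. The two sides still share a vertex.

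(c) A piece stays connected after deleting any two vertices. Conversely, a set that is separated by no 2-cut lies in some $G_i$, and is separated by no 2-cut of $G_i$. □

### C. Ladders

We will find a long ladder in a bond and discard the places where other paths interfere with it. Ding [6] uses this strategy with Ramsey-type bounds. Here we need polynomial bounds, and we must keep track of the edges of $T$.

**Definition 2.** A *ladder* consists of two disjoint paths $P,Q$, its *rails*, and distinct edges $r_i=p_iq_i$ for $1\le i\le L$, its *rungs*. The rail $P$ runs from $p_1$ to $p_L$ and visits $p_1\le\dots\le p_L$ in this order. The same holds for $Q$ and the $q_i$. Rungs may share an end.

We use the following terms.

- A vertex is *left* of $r_i$ if it strictly precedes $p_i$ on $P$ or $q_i$ on $Q$. *Right* is defined symmetrically.
- The *segments* are the subpaths $P[p_i,p_{i+1}]$ and $Q[q_i,q_{i+1}]$. A segment is *nontrivial* if it has an edge.
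- The *window* $[a,b]$ is the vertex set of $P[p_a,p_b]\cup Q[q_a,q_b]$. Its vertices other than $p_a,p_b,q_a,q_b$ are *interior*.
- A *bridge* is a non-rail edge with both ends on the rails, or a component of $G-V(P\cup Q)$. Its *attachments* are its ends, or its neighbors on the rails, respectively. By 2-connectivity there are at least two.
- A bridge is *bad* if it has attachments left and right of the same rung, or if it is a component attached to both rails.
- A window is *clean* if no bad bridge attaches to an interior vertex.

A ladder is *reduced* if no further rung can be inserted, and every segment with adjacent ends is a single edge. The rungs of any ladder are among the rungs of a reduced one: first minimize the total length of the rails, then maximize $L$.

In a reduced ladder, an edge between the rails that is not bad must be a rung, since otherwise it could be inserted. Every other bridge that is not bad has all its attachments in one segment. We call such bridges *local*.

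**Lemma 6.** *After deleting at most $2t-2$ indices, the index set of a ladder splits into at most $16t(2t-1)$ intervals whose windows are clean.*

*Proof.* Let $\mathcal I$ be the family of index intervals whose window contains all attachments of some bad bridge. Such a bridge falls into one of three cases.

1. It is a component attached to both rails.
2. It attaches to only one rail, say $P$, with attachments $x<p_i<x'$. Reroute $P$ through the bridge. The abandoned subpath strictly between $x$ and $x'$ is adjacent to $x$ and to $q_i$.
3. It is an edge crossing a rung of the window. The window then contains edges $xy'$ and $x'y$, with $x<x'$ on $P$ and $y<y'$ on $Q$.

Suppose that $\mathcal I$ contains $2t-1$ disjoint intervals. Any two of their windows share at most one vertex, so their bridges are distinct. A rerouting removes only interior vertices of its own window, and these lie in none of the other windows.

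If $t$ of the intervals fall into cases 1 and 2, we get $t$ disjoint connected sets adjacent to both new rails. This is a $K_{2,t}$ minor. Otherwise $t$ of them fall into case 3. Contracting each rail between successive crosses, and shortening it to an edge within each cross, gives an $X_t$ minor. Both are impossible.

For intervals on a line, the least size of a hitting set equals the largest number of disjoint members. So at most $2t-2$ indices meet every interval of $\mathcal I$. Deleting them leaves at most $2t-1$ intervals. Fix one of these, $[a,b]$. Every bad bridge attaches to one of the four rail subpaths outside its window.

Suppose that bad bridges attach to $8t$ nontrivial segments of $P[p_a,p_b]$. Taking alternate ones gives $4t$ disjoint segments. At least $t$ of them are joined by bridges to the same outer subpath $R$. These segments are the middle branch sets of a $K_{2,t}$ minor. One hub is $Q[q_a,q_b]$, and the other is $R$ together with those of the bridges that are components.

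Hence bad bridges attach to fewer than $8t$ nontrivial segments on each rail of the window. For each such segment, with indices $i,i+1$, cut $[a,b]$ between $i$ and $i+1$. This leaves at most $16t$ intervals. Their windows are clean, because every interior vertex of a window lies on a nontrivial segment of it. □

**Lemma 7.** *In a reduced ladder, if the window $[a,b]$ is clean, then at most $36$ of the rungs $r_a,\dots,r_b$ belong to $T$.*

*Proof.* Suppose that $37$ do. If seven consecutive ones among them share an end, select those seven. Otherwise select the 1st, 7th, 13th, ..., 37th, which are pairwise disjoint by monotonicity. Let the selected indices be $i_1<\dots<i_7$.

On each rail the seven ends are all distinct or all equal. Call the rail *moving* in the first case. At least one rail is moving. Let $U$ be the window $[i_2,i_6]$. Its vertices on moving rails are interior to $[a,b]$, so no bad bridge attaches to them.

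*Step 1: the graph induced by $U$.* Let $\sigma$ be a nontrivial segment in $U$. Let $Y_\sigma$ consist of its inner vertices and of all component bridges attached only to $\sigma$. Only local bridges attach to its inner vertices. So the only neighbors of $Y_\sigma$ are the ends of $\sigma$.

If $Y_\sigma\neq\emptyset$, these ends form a 2-cut separating $Y_\sigma$ from the other rail. They are then adjacent, since $G$ is saturated, and $\sigma$ is a single edge, since the ladder is reduced. If $Y_\sigma=\emptyset$, then $\sigma$ is again a single edge.

Every edge of $G[U]$ has an end on a moving rail, so it is a rail edge or a rung. Thus $G[U]$ is a cycle with noncrossing chords $r_k$, $i_2<k<i_6$. Its induced cycles are the *cells* between consecutive rungs, and each has length three or four.

*Step 2: $U$ lies in a piece.* Every 2-cut is an edge. So a 2-cut separating two vertices of $U$ would be one of the chords $r_k$. The vertices left of $r_k$ form a connected set, because if they occur on both rails then $r_1$ joins them. The same holds on the right. It therefore suffices to find a bridge joining the two sides.

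By Lemma 5(b), the rung $r_{i_4}$ is not a 2-cut. So some bridge has attachments $x$ left of it and $x'$ right of it. This bridge is bad. Every vertex of $U$ is on a moving rail or is an end of $r_{i_4}$, so $x,x'\notin U$. Hence $x$ is left of $r_k$ and $x'$ is right of $r_k$, as required. By Lemma 5(c), $U$ lies in a piece $H$.

*Step 3: heavy and light edges.* Each of $r_{i_3},r_{i_4},r_{i_5}$ lies on two cells, so it is heavy in $H$.

Let $z$ be a vertex on a moving rail in the window $[i_3,i_5]$. Its neighbors along rails and rungs are in $U$. Its other neighbors lie in sets $Y_\sigma$ from Step 1, and these are disjoint from $H$ by Lemma 5(c). So a cycle of $H$ of length at most four through a rail edge of this window lies in $G[U]$. Exactly one such cycle is induced. These rail edges are therefore light in $H$.

*Step 4: a cycle in the tree.* In at least one of the windows $[i_3,i_4]$ and $[i_4,i_5]$, no rail edge is the root edge of $H$. The two bounding rungs of this window are heavy, and they belong to $T_H$ by Lemma 5(a).

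The ends of each rail edge of the window are joined in $T_H$ by a path of light edges. Otherwise, exchanging a heavy edge of that path for the rail edge would improve $T_H$. These paths and the two rungs form a closed walk in $T_H$ that uses each of the two rungs exactly once. A tree has no such walk. □

*Proof of Theorem 3.* By Lemmas 6 and 7, the number of rungs of any ladder that belong to $T$ is at most

$$(2t-2)+36\cdot16t(2t-1)\le1152\,t^2. \tag{1}$$

Let $(A,B)$ be a bond and put $F=T\cap\delta(A)$. Take a minimal tree in $G[A]$ containing all ends of $F$ in $A$. Its leaves are adjacent to $B$. If it had $t\ge3$ leaves, then these leaves, its non-leaf vertices and $B$ would form a $K_{2,t}$ minor. So the tree is covered by at most $t$ paths. The same holds in $B$.

Hence some paths $P\subseteq A$ and $Q\subseteq B$ are joined by at least $|F|/t^2$ edges of $F$. Sort these edges along $P$. By the Erdős–Szekeres theorem, any sequence of $N$ numbers has a weakly monotone subsequence of length at least $\sqrt N$. Apply this to the positions of the edges on $Q$. After trimming the paths and possibly reversing $Q$, we obtain a ladder with at least $\sqrt{|F|}/t$ rungs in $T$. By (1), $|F|\le1152^2t^6$. □

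## IV. SELECTIVE SAMPLING

We now use the spine to learn from few labels.

### A. Problem Setting

The learner knows $G$, and each vertex arrives once, in arbitrary order. The learner predicts its class and then decides whether to query it. Mistakes count on all rounds.

Theorem 1 gives no useful bound on the margin, so it does not yield a Perceptron-type guarantee. We instead use the nearest-neighbor rule of Herbster, Lever and Pontil [9], with their halving argument.

### B. Label Query

Given a budget $q\in[n]$, put $s=\lceil n/q\rceil-1$. Query the first vertex. For each later vertex, predict the label of the nearest queried vertex on the spine. Query if that vertex is at distance greater than $s$.

**Theorem 5.** *This rule makes at most $q$ queries. On every $c$-component labeling with $K$ classes, its number of mistakes is*

$$O\big(cK\,\tau(G)^6\,(n/q+\log n)\big).$$

*Proof.* Queried vertices are at least $s+1$ apart, so there are at most $q$ of them. Call a spine edge a *change* if its ends have different labels. By Lemma 3 and Theorem 3, there are $O(cK\tau^6)$ changes.

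Charge each mistake after the first round to a change between the current vertex and the queried vertex used to predict it. A change receives at most $2s$ charges from unqueried vertices.

After its first charge from a queried vertex, a change has queried vertices on both sides. Each further such charge at least halves the distance between the nearest queried vertices on its two sides. It therefore receives at most $1+\log_2n$ of these charges. □

**Remark 6.** For bounded $\tau$ and $c$, about $n/\log n$ queries give $O(K\log n)$ mistakes, whatever the cut size. On the $2\times m$ grid with its rows as classes, both the cut size and its resistance-weighted version are $\Omega(n)$, so the bounds of [4], [9] are linear. Conversely, consider uniformly random labels on the shattered set of Lemma 2. They force $(\tau+1)/2$ expected mistakes on any learner, even one that queries every label.

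## V. COMPARISON RESULTS

We compare the optimal rank with the Laplacian embedding of $G$ and with output coding. We then bound the exponent in Theorem 1 from below.

### A. Comparison with the Laplacian Embedding

**Theorem 7.** *We have $\rho(G)\le2$ if and only if $G$ is a path, and $\rho(G)\le3$ if and only if $G$ is outerplanar.*

*Proof.* By Lemma 1, we need only consider two classes. On a path, embed the $j$-th vertex as $(1,j)$.

An outerplanar graph can be drawn with its vertices on a circle and its edges as noncrossing chords. Two disjoint connected sets cannot interleave on the circle. So each side of a bond is an arc, and the embedding $(1,\cos\theta_v,\sin\theta_v)$ suffices.

A connected graph that is not a path has a $K_3$ or $K_{1,3}$ minor. The vertices of $K_3$ are shattered, as are the leaves of $K_{1,3}$. A graph that is not outerplanar has a $K_4$ or $K_{2,3}$ minor, and each of these has a shattered set of size four. □

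**Remark 8.** The eigenvectors of $G$ itself can be far from optimal. The $2\times m$ grid has $\rho=3$ for $m\ge2$. Its Laplacian eigenvalues are $\mu_j$ and $\mu_j+2$, where $\mu_j=2-2\cos(\pi j/m)$ and $0\le j<m$. The $\lceil m/2\rceil$ eigenvalues below $2$ have eigenvectors that agree on the two rows. The embedding of [12] therefore needs rank at least $n/4$ to separate the rows. On the $3\times m$ grid, which has a $K_{2,m}$ minor, every embedding that realizes all connected labelings has rank greater than $n/3$.

### B. Comparison with Output Coding

A binary task of an output code asks whether $y(v)\in J$, for a fixed set $\emptyset\ne J\subsetneq[K]$. In one-vs.-all, $|J|=1$. Let $\ell(G)$ be the largest number of leaves of a spanning tree. Its link to shattering by connected sets is due to Kranakis et al. [10].

**Theorem 9.** *Suppose that an embedding in $\mathbb R^d$ makes the task $J$ linearly separable for every connected labeling $V\to[K]$. Then $d\ge\min\{K/2,\ell(G)\}$. If $|J|=1$, then $d\ge\min\{K-1,\ell(G)\}$.*

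*Proof.* By complementing $J$, assume $|J|\le K/2$. Take $\min\{K-|J|,\ell(G)\}$ leaves of a spanning tree. For any subset of them, give its members distinct labels outside $J$. Give all other vertices one label in $J$. This labeling is connected. So all sign patterns on the chosen leaves are realized, and their vectors are linearly independent. □

On a star with at least $K$ vertices, the joint model thus needs rank at most three, while separable one-vs.-all tasks need rank at least $K-1$. This gives a precise form to the preference for the joint model in [12].

### C. A Quadratic Lower Bound

**Theorem 10.** *For every $s\ge1$, there is a graph with $\tau\le4s+2$ and $\rho>s^2$.*

*Proof.* Take $s$ copies of $X_s$. Identify all their vertices $a_0$, and likewise all their vertices $b_0$. As in Lemma 2, the $s^2+1$ vertices of type $a_i$ are shattered.

Suppose that $X_t$ is a minor. Discard the at most two branch sets containing $a_0$ or $b_0$. At least $(t-1)/3$ consecutive columns of the minor remain intact. If there are two or more, they form a connected graph, so they lie among the $2s$ remaining vertices of one copy. In either case $t\le3s+1$.

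Suppose that $K_{2,t}$ is a minor with $t>4s+2$. Then five middle branch sets lie in one copy and avoid $a_0,b_0$. Choose a vertex in each, and sort these vertices by column as $z_1,\dots,z_5$.

The column of $z_3$ meets at most one other branch set. Discard the branch sets meeting this column. One of $z_1,z_2$ survives strictly before the column, and one of $z_4,z_5$ survives strictly after it. The column separates these two vertices. But $K_{2,t}$ stays connected after deleting a middle vertex and any one other vertex, a contradiction. □

**Remark 11.** Neither obstruction can be omitted from Theorem 1. The last argument shows that no crossed ladder has a $K_{2,5}$ minor. No $K_{2,t}$ has an $X_3$ minor, because all its cycles have length four while $X_3$ has a longer one.

## VI. CONCLUSIONS

The rank needed to express connected classes does not depend on how many classes there are. It is polynomially equivalent to the size of the largest $K_{2,t}$ or crossed-ladder minor, and the upper bound is attained by Laplacian eigenvectors of an efficiently computable spine. The same spine handles classes with several components and supports selective sampling with no assumption on the cut size. Output coding can need rank linear in the number of classes on the same graphs.

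Two questions remain open. The worst-case exponent of $\tau$ lies between $2$ and $6$. We also do not know whether $\rho(G)$ is always within a constant factor of the VC dimension of the connected two-class labelings.

## References

[1] N. Alon, P. Frankl, and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. In *FOCS*, 1985.

[2] N. Alon, S. Moran, and A. Yehudayoff. Sign rank versus VC dimension. In *COLT*, 2016.

[3] H. L. Bodlaender, J. van Leeuwen, R. Tan, and D. M. Thilikos. On interval routing schemes and treewidth. *Information and Computation*, 139, 1997.

[4] N. Cesa-Bianchi, C. Gentile, F. Vitale, and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 14, 2013.

[5] A. Daniely, S. Sabato, and S. Shalev-Shwartz. Multiclass learning approaches: A theoretical comparison with implications. In *NIPS*, 2012.

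[6] G. Ding. Graphs without large $K_{2,n}$-minors. arXiv:1702.01355, 2017.

[7] G. N. Frederickson and R. Janardan. Designing networks with compact routing tables. *Algorithmica*, 3, 1988.

[8] P. Gartland and D. Lokshtanov. Dominated minimal separators are tame (nearly all others are feral). arXiv:2007.08761, 2020.

[9] M. Herbster, G. Lever, and M. Pontil. Online prediction on large diameter graphs. In *NIPS*, 2008.

[10] E. Kranakis, D. Krizanc, B. Ruf, J. Urrutia, and G. Woeginger. The VC-dimension of set systems defined by graphs. *Discrete Applied Mathematics*, 77, 1997.

[11] W. T. Tutte. *Connectivity in Graphs*. University of Toronto Press, 1966.

[12] P. Yang, P. Zhao, Z. Hai, W. Liu, S. C. H. Hoi, and X.-L. Li. Efficient multi-class selective sampling on graphs. In *UAI*, 2016.
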